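\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dl}{D^*_{\mathrm{lin}}}

\begin{document}

\title{Single-Server Pliable Private Information Retrieval with Partially Identifiable Side Information: Asymptotic Linear Capacity and the Gain of Nonlinear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-server Pliable Private Information Retrieval (PPIR), a user asks for any new message from one of $\Gamma$ classes and hides only which class it wants. Rayer, Rajput and Rajan left open the case in which the user knows the indices of some, but not all, of its side information within a class. We study this case when the user holds $a$ identified and $u$ unidentified messages, chosen uniformly at random, from every class, and every class has at least $a+2u+1$ messages.

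For fixed $1\le a\le u$ and $\Gamma\to\infty$, we determine the linear capacity asymptotically: the best linear scheme, over any finite field and with any subpacketization, downloads $(1+o(1))\big(\Gamma\,(u+1)!/(u-a)!\big)^{1/(a+1)}$ messages. In the same regime we give a nonlinear scheme that downloads only $\Gamma^{o(1)}$ messages, and we prove that every scheme needs $\Omega(\log\Gamma)$. When $a=u$ is at least a sufficiently large constant times $(\log\log\Gamma)^2$, we determine the unrestricted capacity within a factor $O((\log\log\Gamma)^2)$. At the lower end of this range, the optimal linear download is almost exponential in the optimal download. Finally, we find the exact capacity when $a>u$ or $(\Gamma-1)a\le u+1$.
\end{abstract}

\section{Introduction}
A user of a content service often wants something new of a given type and would like to keep that type secret. Pliable Private Information Retrieval (PPIR) \cite{OK} models this request. The messages that the user already holds play two roles. They can cancel interference in a coded answer, and they can also make an answer useless by duplicating it. Which role dominates depends on whether the user can name these messages in its query. This paper treats a user who can name some of them in each class.

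\subsection{Prior Work}
Private Information Retrieval (PIR) originates with Chor et al.\ \cite{CGKS}. Kadhe et al.\ \cite{Kadhe} studied it with side information and observed that the answer of a single server must be an index code. Obead and Kliewer \cite{OK} introduced PPIR. Obead, Lin and Rosnes \cite{OLR} considered a user who holds $k_i$ of the $\mu_i$ messages of Class $i$ and knows none of their indices. They proved that the linear capacity is
\begin{equation}\label{eq:usi}
\Big[\sum_{i=1}^{\Gamma}\min\{k_i+1,\mu_i-k_i\}\Big]^{-1}.
\end{equation}
Rayer, Rajput and Rajan \cite{RRR} gave a scheme for the setting in which each class is either completely identifiable or completely unidentifiable. They set aside classes that contain both kinds of side information \cite[Remark~1]{RRR}, and listed them as an open direction in their conclusion. We know of no earlier result on such classes beyond what \eqref{eq:usi} achieves by ignoring the known indices, which is a download linear in $\Gamma$.

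Our converses use the acyclic bound of index coding \cite{BBJK} and a combinatorial argument of Liu and Tuninetti \cite{LT} for pliable index coding \cite{BF}. The linear converse also uses tensor products, as in Haemers' bound \cite{Haemers} and its fractional version \cite{BC}, and a triangular ordering, as in Frankl's skew two-families theorem \cite{Frankl}.

The idea of beating all linear codes by coding different messages in different characteristics is due to Lubetzky and Stav \cite{LS}. They applied it to index coding on graphs derived from the Ramsey constructions of Frankl and Wilson \cite{FW} and Alon \cite{Alon}. Alon and Lubetzky \cite{AL} used versions of these graphs with many primes. A polynomial gap against vector-linear index codes appears in \cite{BKL}. In those works the instance is designed to produce the gap. Here the instance is given and the side information is uniformly random; the Ramsey structure enters through the user's query. In PIR, nonlinear schemes are known to help with storage overhead \cite{SJ,TSC}.

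\subsection{Contributions and organization}
Suppose that the user holds $a$ identified and $u$ unidentified messages from each class, and that each class has at least $a+2u+1$ messages. We prove the following.
\begin{itemize}
\item For fixed $a\le u$, the optimal linear download grows as $\Gamma^{1/(a+1)}$. We find the leading constant, and for $a=1$ we find the exact value for every $\Gamma$ admitting a suitable Steiner system (Theorem~\ref{th:lin}).
\item For fixed $1\le a\le u$, the optimal download is $\Gamma^{o(1)}$ and $\Omega(\log\Gamma)$ (Theorem~\ref{th:non}). Thus one identified message per class makes the download subpolynomial, and no linear scheme achieves this. We do not close the gap between these two bounds.
\item For $a=u$ at least a large constant times $(\log\log\Gamma)^2$, our bounds agree within a factor $O((\log\log\Gamma)^2)$. The loss of linear schemes can be almost exponential, which is essentially the worst possible in this problem (Theorem~\ref{th:gap}).
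\item Linear schemes are optimal if $a>u$ or $(\Gamma-1)a\le u+1$, and are within a factor $14$ of optimal if $a\ge\log_2\Gamma$ (Theorem~\ref{th:exact}).
\end{itemize}
Section II describes the model. Section III states the theorems and gives the schemes. Section IV proves the converses, and Section V concludes.

\section{System Model and Problem Setting}
\subsection{System Model}
We write $[n]=\{1,\dots,n\}$. A server stores $F$ independent messages $W=(W^{(1)},\dots,W^{(F)})$, each uniform on $\F_q^L$. The index set $[F]$ is partitioned into classes $M_1,\dots,M_\Gamma$, where $\Gamma\ge2$ and $\mu_i=|M_i|$. Each class is split into three parts:
\begin{itemize}
\item a set $I_i$ of $a$ \emph{identified} messages, which the user holds and whose indices it knows;
\item a set $U_i$ of $u$ \emph{unidentified} messages, which the user holds without knowing their indices;
\item a set $N_i$ of $\nu_i=\mu_i-a-u$ \emph{new} messages.
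\end{itemize}
These splits are uniformly random and independent across classes. Let $I$, $U$ and $N$ be the unions of the respective parts. The server knows $a$, $u$ and the class sizes, but not the splits. Throughout, we put
\[
t=u+1,\qquad r=a+1,
\]
and, except in Remark~\ref{rem:small}, we assume
\begin{equation}\label{eq:size}
\mu_i\ge a+2u+1,\quad\text{equivalently}\quad \nu_i\ge t,\qquad i\in[\Gamma].
\end{equation}
This holds whenever the user has less than half of each class.

\subsection{Problem Setting}
The desired class $V$ is uniform on $[\Gamma]$, and the user has private randomness $Z$ with finite range. The messages, the splits, $V$ and $Z$ are mutually independent. The user sends one query $Q=Q(V,I,Z)$. The server returns an answer $A=A_Q(W)\in\F_q^{D(Q)}$, whose length is determined by the query. The user then computes a pair $(\hat f,\hat w)$ from $V,I,U,Z,A$ and the messages indexed by $I\cup U$. The requirements are
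\begin{align}
[\text{Recovery}]\quad &P_e:=1-\Pr\big[\hat f\in N_V,\ \hat w=W^{(\hat f)}\big]\to0\quad\text{as }L\to\infty,\label{eq:rec}\\
[\text{Privacy}]\quad &\Pr[Q=\sigma\mid V=v]=\Pr[Q=\sigma]\quad\text{for all }\sigma,v.\label{eq:priv}
\end{align}
Since $W$ is independent of $(V,Q)$, condition \eqref{eq:priv} says that $(Q,A,W)$ is independent of $V$. This is the privacy constraint of \cite{RRR}. The side information need not be kept private.

\begin{definition}
Fix $\Gamma,a,u$ and the class sizes. A rate $R$ is achievable if, for some $q$, there is a sequence of schemes with $L\to\infty$ that satisfies \eqref{eq:rec}, \eqref{eq:priv} and $\liminf L/\mathbb E[D(Q)]\ge R$. The \emph{capacity} $C$ is the supremum of the achievable rates. A scheme is \emph{linear} if every map $A_\sigma:\F_q^{FL}\to\F_q^{D(\sigma)}$ is $\F_q$-linear. The \emph{linear capacity} $C_{\rm lin}$ is the supremum over linear schemes, with $q$ arbitrary. The optimal downloads, measured in messages, are
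\[
D^*=1/C,\qquad \Dl=1/C_{\rm lin}.
\]
\end{definition}

\begin{remark}
As in the recovery condition of \cite{OLR}, the decoder may use $U$ although the query may not. This only strengthens our converses. Each of our schemes recovers $u+1$ messages of $M_V\setminus I_V$, without error, from the answer and the identified messages alone. At least one of them is new. A user who never learns $U$ can pick out a new one by comparing contents. This fails only if two stored messages coincide, which has probability at most $F^2q^{-L}$.
\end{remark}

\section{Main Results}
All four theorems assume \eqref{eq:size}. The estimates are uniform in the class sizes.

\begin{theorem}[Linear capacity]\label{th:lin}
Let $0\le a\le u$. For every $\Gamma$,
\begin{equation}\label{eq:lin}
\Dl\ \ge\ \left(\Gamma\,\frac{(u+1)!}{(u-a)!}\right)^{1/(a+1)}.
\end{equation}
For fixed $a$ and $u$, the ratio of the two sides tends to $1$ as $\Gamma\to\infty$. If $a=1$, then moreover
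\begin{equation}\label{eq:lin1}
\Dl(\Dl-1)\ \ge\ \Gamma u(u+1),
\end{equation}
and $\Dl=n$ whenever there is a Steiner system $S(2,u+1,n)$ with $\Gamma$ blocks.
\end{theorem}

A Steiner system $S(2,t,n)$ is a family of $t$-subsets of $[n]$, called blocks, in which every pair of points lies in exactly one block. For example, $\Dl=n$ when $a=u=1$ and $\Gamma=\binom n2$.

\begin{theorem}[Nonlinear schemes]\label{th:non}
Let $1\le a\le u$ and $\lambda=(u+1)/(u+1-a)$. For every $\Gamma$,
\begin{equation}\label{eq:log}
D^*\ \ge\ u+\big\lceil\log_\lambda\big(1+(\lambda-1)\Gamma\big)\big\rceil .
\end{equation}
For fixed $a$ and $u$, as $\Gamma\to\infty$,
\begin{equation}\label{eq:sub}
D^*\ \le\ \exp\Big((4+o(1))(\ln\Gamma)^{\frac1{a+1}}(\ln\ln\Gamma)^{\frac a{a+1}}\Big).
\end{equation}
Consequently, in this regime $C/C_{\rm lin}=\Gamma^{1/(a+1)-o(1)}$.
\end{theorem}

\begin{theorem}[An almost exponential gap]\label{th:gap}
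There is an absolute constant $c$ such that, if $\ell=\log_2\Gamma\ge4$ and $a=u\ge c(\log_2\ell)^2$, then
\begin{equation}\label{eq:gap}
u+\frac{\ell}{\log_2(u+1)}\ \le\ D^*\ \le\ u+c\,\ell\log_2\ell .
\end{equation}
In particular, for $a=u=\lceil c(\log_2\ell)^2\rceil$ and $\Gamma\to\infty$,
\[
D^*=\ell^{1+o(1)},\qquad \Dl\ge2^{\ell/(u+1)}=\exp\big((D^*)^{1-o(1)}\big).
\]
In the other direction, $\Dl\le\exp(D^*\ln D^*)$ for all $a$, $u$ and $\Gamma$.
\end{theorem}

The ratio of the two bounds in \eqref{eq:gap} is $O(\log^2\ell)$ if $u\le\ell$, and $O(\log\ell)$ if $u>\ell$.

\begin{theorem}[Cases in which linear schemes suffice]\label{th:exact}
Let $\Delta=\sum_{j=0}^{\Gamma-1}\max\{u+1-ja,\,0\}$. Then $D^*\ge\Delta$, and the following hold.
\begin{enumerate}
\item If $a>u$, then $D^*=\Dl=\Delta=u+1$.
\item If $(\Gamma-1)a\le u+1$, then $D^*=\Dl=\Delta=\Gamma(u+1)-\binom\Gamma2a$.
\item If $a\ge\log_2\Gamma$, then $\Dl\le14\Delta$.
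\end{enumerate}
\end{theorem}

For fixed $a,u$ and $\Gamma\to\infty$, the theorems give three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & $\Dl$ & $D^*$\\\hline
$a=0$ & $(u+1)\Gamma$ & $(u+1)\Gamma$\\
$1\le a\le u$ & $\Theta(\Gamma^{1/(a+1)})$ & between $\Omega(\log\Gamma)$ and $\Gamma^{o(1)}$\\
$a>u$ & $u+1$ & $u+1$
\end{tabular}
\end{center}
The linear entry for $a=0$ is the known value \eqref{eq:usi}. The rest of this section proves the upper bounds on the download.

\subsection{A query common to all the schemes}
A \emph{template} consists of sets $K_{v,i}\subseteq[t]$ with $|K_{v,i}|\le a$, one for each ordered pair of distinct classes, and an encoder $\mathcal E$. The encoder acts on arrays $x=(x_{i,s})_{i\in[\Gamma],s\in[t]}$ with entries in $\F_q^L$. We require that, for each $v$, the entries $x_{v,1},\dots,x_{v,t}$ are determined by $\mathcal E(x)$ and the entries $x_{i,s}$ with $i\ne v$ and $s\in K_{v,i}$.

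\begin{lemma}\label{lem:temp}
A template gives a private scheme with $P_e=0$ whose answer has the same length as $\mathcal E(x)$. The scheme is linear if $\mathcal E$ is linear.
\end{lemma}

The scheme is as follows. For $i\ne v$, fix an $a$-subset $\hat K_{v,i}$ of $[\mu_i]$ that contains $K_{v,i}$. Put $\hat K_{v,v}=\{t+1,\dots,t+a\}$. A user who wants Class $v$ draws, independently for each $i$, a uniformly random bijection $\pi_i:[\mu_i]\to M_i$ subject to $\pi_i(\hat K_{v,i})=I_i$. It sends
\[
Q=\big(\pi_i(s):i\in[\Gamma],\ s\in[t]\big).
\]
The server sets $x_{i,s}=W^{(\pi_i(s))}$ and returns $\mathcal E(x)$.

\begin{proof}[\textbf{Proof of correctness}]
If $s\in K_{v,i}$, then $\pi_i(s)\in I_i$, so the user knows $x_{i,s}$. It therefore recovers $x_{v,1},\dots,x_{v,t}$. These are $u+1$ messages with distinct indices in $M_v\setminus I_v$, and at most $u$ of the indices lie in $U_v$.
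\end{proof}

\begin{proof}[\textbf{Proof of privacy}]
Given $V=v$, the $\pi_i$ are independent. Since $I_i$ is uniform, each bijection $[\mu_i]\to M_i$ has probability
\[
\binom{\mu_i}{a}^{-1}\frac1{a!\,(\mu_i-a)!}=\frac1{\mu_i!}.
\]
Hence the distribution of $Q$ does not depend on $v$.
\end{proof}

\subsection{Achievability of Theorem \ref{th:lin}}
Let $B_1,\dots,B_\Gamma$ be $t$-subsets of $[n]$ with $|B_v\cap B_i|\le a$ for $v\ne i$. Write $B_i=\{b_{i,1},\dots,b_{i,t}\}$. The encoder outputs the $n$ sums
\begin{equation}\label{eq:sum}
A_z=\sum_{(i,s):\,b_{i,s}=z}x_{i,s},\qquad z\in[n].
\end{equation}
Put $K_{v,i}=\{s:b_{i,s}\in B_v\}$. In the sum indexed by $z=b_{v,s}$, every term other than $x_{v,s}$ is some $x_{i,s'}$ with $i\ne v$ and $s'\in K_{v,i}$. So this is a linear template, and $\Dl\le n$.

R\"odl's theorem \cite{Rodl} states that, for fixed $1\le r\le t$ and $n\to\infty$, there is a family of $(1-o(1))\binom nr/\binom tr$ subsets of $[n]$, each of size $t$, no two of which share $r$ points. Taking $r=a+1$, we may therefore choose
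\[
n=(1+o(1))\left(\Gamma\,\frac{t!}{(t-r)!}\right)^{1/r},
\]
which matches \eqref{eq:lin}. For $a=1$, the blocks of an $S(2,t,n)$ may be used. Their number satisfies $n(n-1)=\Gamma t(t-1)$, which matches \eqref{eq:lin1}. \hfill$\square$

\begin{example}\label{ex:six}
Let $a=u=1$, $\Gamma=6$ and $\mu_i=5$. Take the six $2$-subsets of $[4]$, and write $x_i,y_i$ for the two messages selected from Class $i$. The answer is
\[
x_1+x_2+x_3,\qquad y_1+x_4+x_5,\qquad y_2+y_4+x_6,\qquad y_3+y_5+y_6.
\]
A user who wants Class 1 places identified messages at $x_2,x_3,x_4,x_5$, and keeps its identified message of Class 1 out of the query. It decodes $x_1$ and $y_1$, at least one of which is new. The bound \eqref{eq:log} equals $4$, so the capacity is $1/4$.
\end{example}

\noindent\textbf{Note:} In Example~\ref{ex:six}, ignoring the known indices and using \eqref{eq:usi} gives rate $1/18$.

\subsection{Achievability of Theorems \ref{th:non} and \ref{th:gap}}
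We now encode each column of the array $x$ over its own prime field, in the manner of \cite{LS}.

\begin{lemma}\label{lem:mix}
For $s\in[t]$, let $H_s$ be a $\Gamma\times\Gamma$ matrix of rank $\rho_s$ over a prime field $\F_{p_s}$, with no zero on its diagonal. Suppose that, for all $v\ne i$, at most $a$ of the entries $H_1(v,i),\dots,H_t(v,i)$ are nonzero. Then $D^*\le\rho_1+\dots+\rho_t$.
\end{lemma}

\begin{proof}
Let $L_s=\lceil L\log_{p_s}q\rceil$. Fix an injection $\F_q^L\to\F_{p_s}^{L_s}$, and let $\tilde x_{i,s}$ be the image of $x_{i,s}$. For each $h$ in a basis of the row space of $H_s$, the encoder outputs $\sum_ih_i\tilde x_{i,s}$. These $\rho_sL_s$ symbols of $\F_{p_s}$ can be written as $\rho_sL+O(1)$ symbols of $\F_q$, where the $O(1)$ term is bounded independently of $L$.

From them one can compute $\sum_iH_s(v,i)\tilde x_{i,s}$ for every $v$. Put $K_{v,i}=\{s:H_s(v,i)\ne0\}$. All nonzero terms with $i\ne v$ are then known, and $H_s(v,v)\ne0$, so $x_{v,s}$ is determined. Apply Lemma~\ref{lem:temp} and let $L\to\infty$.
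\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eq:sub}}]
Let $y$ be the least positive integer for which $m=y^r$ satisfies $m^m\ge\Gamma$. Then $m=(1+o(1))\ln\Gamma/\ln\ln\Gamma$. Label the classes by distinct words $z_1,\dots,z_\Gamma\in[m]^m$, and let $\delta(v,i)$ be the Hamming distance between $z_v$ and $z_i$. For large $\Gamma$, the prime number theorem gives distinct primes $p_1,\dots,p_t\in(y,2y]$. Define
\[
H_s(v,i)=1-\delta(v,i)^{p_s-1}\in\F_{p_s}.
\]
By Fermat's little theorem, this entry is nonzero exactly when $p_s$ divides $\delta(v,i)$. In particular, the diagonal entries are nonzero. For $v\ne i$ we have $1\le\delta(v,i)\le m$, while any $r$ of the primes have product greater than $y^r=m$. So at most $r-1=a$ of the entries $H_s(v,i)$ are nonzero.

The identity
\[
\delta(v,i)=\sum_{j\in[m]}\sum_{e\in[m]}\mathbf 1[z_{v,j}\ne e]\,\mathbf 1[z_{i,j}=e]
\]
writes $\delta$ as a sum of $m^2$ products of a function of $v$ and a function of $i$. Expanding the power gives $\rho_s\le1+m^{2(p_s-1)}\le m^{4y}$. By Lemma~\ref{lem:mix}, $D^*\le t\exp(4m^{1/r}\ln m)$, which is \eqref{eq:sub}.
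\end{proof}

With more side information, we can spend one column on each nonzero residue of each small prime. This avoids taking powers. Labels that are integer points in Euclidean space are also used for matching vectors in \cite{DGY}.

\begin{proof}[\textbf{Proof of the upper bound in \eqref{eq:gap}}]
Let $b=\lceil\ell\rceil$ and $m=\lceil\ell/\log_2\ell\rceil$, so that $b^m\ge\Gamma$ and $m\le b$. Label the classes by distinct vectors $z_i\in\{0,\dots,b-1\}^m$, and put $\delta(v,i)=\|z_v-z_i\|_2^2$. For $v\ne i$ we have $1\le\delta(v,i)<b^3$.

By Chebyshev's estimate $\prod_{p\le y}p=e^{\Omega(y)}$, there is $y=O(\log\ell)$ such that the product of the primes up to $y$ is at least $b^3$. For each prime $p\le y$ and each $e\in[p-1]$, take the matrix over $\F_p$ with entries
\[
\delta(v,i)-e=\big(\|z_v\|_2^2-e\big)+\|z_i\|_2^2-2\langle z_v,z_i\rangle .
\]
Its rank is at most $m+2$, and its diagonal entries equal $-e\ne0$. The number $t_0$ of these matrices is at most $y^2$, so $t_0\le t$ if $c$ is large enough. Add $t-t_0$ all-ones matrices over $\F_2$.

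For $v\ne i$, some prime $p\le y$ does not divide $\delta(v,i)$. The matrix for that $p$ and $e=\delta(v,i)\bmod p$ vanishes at $(v,i)$. So at most $t-1=a$ of the $t$ entries are nonzero. Lemma~\ref{lem:mix} gives $D^*\le t+t_0(m+1)=u+O(\ell\log\ell)$, with an absolute implied constant.
\end{proof}

\begin{example}
Let $a=u=2$, and label $\Gamma=\binom{100}5$ classes by the $5$-subsets of $[100]$. Let $\gamma(v,i)$ be the size of the intersection of two labels. Take $H_1=\gamma$ over $\F_2$, $H_2=\gamma$ over $\F_3$, and $H_3(v,i)=\gamma(v,i)-1$ over $\F_3$. All three are nonzero when $\gamma=5$. The first vanishes when $\gamma\in\{0,2,4\}$, the second when $\gamma=3$, and the third when $\gamma=1$. Hence $D^*\le100+100+101=301$, whereas \eqref{eq:lin} gives $\Dl>767$.
\end{example}

\subsection{Achievability of Theorem \ref{th:exact}}
We use the linear template \eqref{eq:sum}. In case 1), take $B_i=[t]$ for all $i$. In case 2), give each pair of classes $a$ common points that no other class uses, and give each class $t-(\Gamma-1)a$ further points of its own. This uses $\Gamma t-\binom\Gamma2a$ points.

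In case 3), we may assume that neither earlier case applies. Then $r\le t$ and $\Gamma a>t$, so
\[
\Delta\ge\int_0^{t/a}(t-xa)\,dx=\frac{t^2}{2a}.
\]
Let $b=\lceil2\mathrm{e}t/r\rceil$. The fraction of words in $[b]^t$ that agree with a given word in at least $r$ positions is at most
\[
\binom trb^{-r}\le\Big(\frac{\mathrm{e}t}{rb}\Big)^r\le2^{-r}<\frac1\Gamma .
\]
So we can greedily choose words $z_1,\dots,z_\Gamma$ that pairwise agree in at most $a$ positions. The sets $B_i=\{(s,z_{i,s}):s\in[t]\}$ pairwise share at most $a$ points. They use at most $tb\le(2\mathrm{e}+1)t^2/r<7t^2/a\le14\Delta$ points. \hfill$\square$

\section{Converse Bounds}
\subsection{The receivers served by one query}
Fix a private scheme and a query value $\sigma$ of positive probability. By \eqref{eq:priv}, $\sigma$ has positive probability under every demand. For each $v$, choose a possible value $(I^v,z^v)$ of $(I,Z)$ such that $Q(v,I^v,z^v)=\sigma$ and
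\[
\Pr[\text{error}\mid V=v,I=I^v,Z=z^v]\le\Pr[\text{error}\mid V=v,Q=\sigma].
\]
Call $N\subseteq[F]$ \emph{$v$-admissible} if $N\cap I^v=\emptyset$ and $|N\cap M_i|=\nu_i$ for all $i$. There are $J=\prod_i\binom{\mu_i-a}{u}$ such sets. Given $(V,I,Z)=(v,I^v,z^v)$, the set of new messages is uniform among them and independent of $W$.

For $v$-admissible $N$, \emph{receiver $(v,N)$} is the decoder run with $v,I^v,z^v$ and $U=[F]\setminus(I^v\cup N)$. Its input is $A_\sigma(W)$ and the messages outside $N$. Let $\epsilon(\sigma)$ be the probability, over $W$, that at least one of the $\Gamma J$ receivers errs. A union bound gives
\[
\epsilon(\sigma)\le J\sum_v\Pr[\text{error}\mid V=v,Q=\sigma].
\]
Since $V$ is uniform and independent of $Q$, it follows that $\mathbb E[\epsilon(Q)]\le\Gamma JP_e$. Call $\sigma$ \emph{good} if $\epsilon(\sigma)<1/2$. Then
\begin{equation}\label{eq:good}
\Pr[Q\text{ is good}]\ge1-2\Gamma JP_e\to1\quad\text{as }L\to\infty .
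\end{equation}
It is therefore enough to bound $D(\sigma)$ from below for good $\sigma$.

An \emph{assignment} is a map $\phi$ that selects an index $\phi(v,N)\in N\cap M_v$ for each receiver $(v,N)$. Because the request is pliable, we must handle every assignment. The next two lemmas restate the combinatorial argument of Liu and Tuninetti \cite{LT} in the form that we need. We include proofs for completeness.

\begin{lemma}\label{lem:sets}
Let $\nu\ge1$, and let $X_1,\dots,X_\nu$ be subsets of a set $T$ with $|T|\le\nu-1$. Then some $\mathcal P\subseteq[\nu]$ satisfies $|\mathcal P|+\big|\bigcup_{j\in\mathcal P}X_j\big|=\nu$.
\end{lemma}

\begin{proof}
We use induction on $\nu$. Enlarge $T$ so that $|T|=\nu-1$. If some $X_j$ equals $T$, take $\mathcal P=\{j\}$. This covers $\nu=1$.

Otherwise let $c_j=|T\setminus X_j|\ge1$. For $z\in T$, let $d_z$ be the number of $j$ with $z\notin X_j$. Summing over the pairs $(j,z)$ with $z\notin X_j$, we have $\sum1/c_j=\nu$ and $\sum1/d_z\le\nu-1$. So one such pair has $d_z>c_j$.

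Choose $c_j$ indices $l\ne j$ with $z\notin X_l$. The corresponding sets $X_l\setminus X_j$ lie in $T\setminus(X_j\cup\{z\})$, which has $c_j-1$ elements. As $c_j<\nu$, induction gives a set $\mathcal P'$ of these indices with $|\mathcal P'|+|\bigcup_{l\in\mathcal P'}(X_l\setminus X_j)|=c_j$. For $\mathcal P=\mathcal P'\cup\{j\}$, the required sum is $c_j+1+|X_j|=\nu$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $\phi$ be an assignment and $v$ a class. Let $X\subseteq[F]\setminus(M_v\cup I^v)$ have at most $t$ elements in each class. Then there are distinct $f_1,\dots,f_t\in M_v$ and $v$-admissible sets $N^1,\dots,N^t$ such that
\[
\phi(v,N^j)=f_j\quad\text{and}\quad X\cup\{f_1,\dots,f_j\}\subseteq N^j,\qquad j\in[t].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:size}, there is a set $N'\supseteq X$, disjoint from $M_v\cup I^v$, with exactly $\nu_i$ elements in each class $i\ne v$. Put $\nu=\nu_v$ and $\Omega=M_v\setminus I^v$, so that $|\Omega|=\nu+u$. For each $\nu$-subset $Y$ of $\Omega$, let $\psi(Y)=\phi(v,N'\cup Y)\in Y$.

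Call $S\subseteq\Omega$ \emph{stuck} if no $\nu$-subset $Y\supseteq S$ has $\psi(Y)\in S$. A union of stuck sets is stuck, and no set of size $\nu$ is stuck. Call a set \emph{free} if it has no nonempty stuck subset.

Let $T$ be a largest free set, and suppose that $|T|\le u$. Then $|T|\le\nu-1$, and $\Omega\setminus T$ contains distinct elements $y_1,\dots,y_\nu$. By maximality, each $T\cup\{y_j\}$ has a nonempty stuck subset. Since $T$ is free, this subset has the form $\{y_j\}\cup X_j$ with $X_j\subseteq T$. By Lemma~\ref{lem:sets}, some union of these subsets has exactly $\nu$ elements, which is a contradiction.

Hence there is a free set $T$ of size $t$. It is not stuck, so some $Y_t\supseteq T$ has $f_t:=\psi(Y_t)\in T$. The set $T\setminus\{f_t\}$ is free, and repeating the step produces $f_{t-1},\dots,f_1$ and $Y_{t-1},\dots,Y_1$. Take $N^j=N'\cup Y_j$.
\end{proof}

\subsection{Converse of Theorem \ref{th:lin}}
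Fix a linear scheme and a good query $\sigma$. Write $D=D(\sigma)$ and
\[
A_\sigma(W)=\sum_{f\in[F]}G_fW^{(f)},\qquad G_f\in\F_q^{D\times L}.
\]

\emph{Step 1: An assignment.} For each receiver $(v,N)$, there is $f\in N\cap M_v$ such that
\begin{equation}\label{eq:ker}
\sum_{g\in N}G_gw_g=0\quad\Longrightarrow\quad w_f=0 .
\end{equation}
Indeed, given the receiver's input, the messages indexed by $N$ are uniform on a coset of the solution space of the equation on the left. If \eqref{eq:ker} failed for every $f\in N\cap M_v$, each such $W^{(f)}$ would be conditionally uniform on at least two values. The receiver would then err with probability at least $1/2$, whichever index it output. This is impossible for a good query. Let $\phi(v,N)$ be an index satisfying \eqref{eq:ker}.

\emph{Step 2: Selecting messages class by class.} The message that a receiver decodes may depend on its side information in the other classes. We deal with this by treating the classes in order. For $v=1,\dots,\Gamma$, we construct a $t$-set $T_v\subseteq M_v$ and matrices $P_f\in\F_q^{L\times D}$, $f\in T_v$, such that
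\begin{align}
P_fG_g&=\mathbf 1[f=g]\,\mathrm{Id}_L &&\text{for } f,g\in T_v,\label{eq:p1}\\
P_fG_g&=0 &&\text{for } f\in T_v,\ g\in T_i\setminus I^v,\ i<v.\label{eq:p2}
\end{align}
Given $T_1,\dots,T_{v-1}$, apply Lemma~\ref{lem:ext} with $X=\bigcup_{i<v}(T_i\setminus I^v)$, and let $T_v=\{f_1,\dots,f_t\}$. Let $\Lambda$ be the sum of the column spaces of the $G_g$ with $g\in X$. The map
\[
(w_1,\dots,w_t)\longmapsto\sum_jG_{f_j}w_j+\Lambda\ \in\ \F_q^D/\Lambda
\]
is injective. Otherwise, take a nonzero element of its kernel and the largest $j$ with $w_j\ne0$. This gives a relation supported on $X\cup\{f_1,\dots,f_j\}\subseteq N^j$, contradicting \eqref{eq:ker} for receiver $(v,N^j)$. Compose a left inverse of the map with the quotient map $\F_q^D\to\F_q^D/\Lambda$. The $t$ components of the result are the required matrices $P_{f_j}$.

\emph{Step 3: The tensor power.} Consider the ordered $r$-tuples of distinct elements that lie in a single $T_v$. There are $\Gamma\,t!/(t-r)!$ of them. For such a tuple $\mathbf f=(f_1,\dots,f_r)$, put
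\[
P_{\mathbf f}=P_{f_1}\otimes\dots\otimes P_{f_r},\qquad G_{\mathbf f}=G_{f_1}\otimes\dots\otimes G_{f_r}.
\]
Then $P_{\mathbf f}G_{\mathbf g}=\bigotimes_jP_{f_j}G_{g_j}$. If $\mathbf f$ and $\mathbf g$ come from the same class, then by \eqref{eq:p1} this product is the identity when $\mathbf f=\mathbf g$ and zero otherwise.

Now let $\mathbf f$ come from $T_v$ and $\mathbf g$ from $T_i$, with $i<v$. The tuple $\mathbf g$ has $a+1$ distinct entries, and $I^v$ has only $a$ elements in Class $i$. So some $g_j$ lies outside $I^v$, and the product is zero by \eqref{eq:p2}.

With the tuples ordered by class, the block matrix $(P_{\mathbf f}G_{\mathbf g})$ is therefore triangular with identity blocks on the diagonal. It has full rank, and it factors through a space of dimension $D^r$. Hence
\[
D^r\ \ge\ \Gamma\,\frac{t!}{(t-r)!}\,L^r .
\]
Together with \eqref{eq:good}, this proves \eqref{eq:lin}.

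\emph{Step 4: The refinement for $a=1$.} Let $R_f$ be the row space of $P_f$. By \eqref{eq:p1}, the sum $\mathcal R_v=\sum_{f\in T_v}R_f$ is direct and has dimension $tL$. Let $\mathcal B_v$ be the space of $D\times D$ matrices
\[
\beta=\sum_{f,g\in T_v}P_f^{\top}\beta_{fg}P_g,\qquad\beta_{fg}\in\F_q^{L\times L}.
\]
Here $\beta_{fg}=G_f^\top\beta G_g$, so $\dim\mathcal B_v=t^2L^2$. Put $E_v=\sum_{w\ge v}\mathcal R_w$ and $\mathcal Y_v=\sum_{w\ge v}\mathcal B_w$, both equal to zero for $v=\Gamma+1$. The rows and the transposed columns of every matrix in $\mathcal Y_v$ lie in $E_v$.

Let $\beta\in\mathcal B_v\cap\mathcal Y_{v+1}$. If $f,g\in T_v$ are distinct and $w>v$, then one of $f,g$ lies outside $I^w$, because $a=1$. By \eqref{eq:p2}, $G_f^\top\mathcal B_wG_g=0$. Hence $\beta_{fg}=0$ for $f\ne g$. It follows that $\beta$ is determined by the matrices $\beta_{ff}P_f=G_f^\top\beta$, and each of these has its $L$ rows in $R_f\cap E_{v+1}$. Therefore
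\begin{align*}
\dim(\mathcal B_v\cap\mathcal Y_{v+1})&\le L\sum_{f\in T_v}\dim(R_f\cap E_{v+1})\le L\dim(\mathcal R_v\cap E_{v+1})\\
&=L\,(tL-\dim E_v+\dim E_{v+1}).
\end{align*}
This gives
\[
\dim\mathcal Y_v-\dim\mathcal Y_{v+1}\ \ge\ t(t-1)L^2+L(\dim E_v-\dim E_{v+1}).
\]
Sum over $v$, and write $\rho=\dim E_1$. Since $\dim\mathcal Y_1\le\rho^2$, we obtain $\rho(\rho-L)\ge\Gamma t(t-1)L^2$. As $L\le\rho\le D$, the ratio $D/L$ is at least the positive root of $x(x-1)=\Gamma t(t-1)$. With \eqref{eq:good}, this proves \eqref{eq:lin1}. \hfill$\square$

\subsection{Converses of Theorems \ref{th:non}, \ref{th:gap} and \ref{th:exact}}
A \emph{chain} for an assignment $\phi$ is a sequence of distinct indices $f_1,\dots,f_B$ such that, for each $j$, some receiver $(v,N)$ has $\phi(v,N)=f_j$ and $\{f_1,\dots,f_j\}\subseteq N$. A subsequence of a chain is a chain. If the set $X$ in Lemma~\ref{lem:ext} consists of the elements of a chain, then appending any subsequence of the $t$ indices given by that lemma yields a chain.

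\begin{lemma}\label{lem:chain}
Suppose that, for every choice of $I^1,\dots,I^\Gamma$, every assignment has a chain of length $B$. Then $D^*\ge B$.
\end{lemma}

\begin{proof}
Fix a good query $\sigma$. For at least $q^{FL}/2$ realizations of $W$, all receivers succeed, and the indices that they output form an assignment. The number of assignments is at most $\Phi=F^{\Gamma J}$, which does not depend on $L$. So there is a set $\mathcal W$ of at least $q^{FL}/(2\Phi)$ such realizations with a common assignment. Let $f_1,\dots,f_B$ be a chain for it.

For $W\in\mathcal W$, the answer and the messages outside $\{f_1,\dots,f_j\}$ include the whole input of a receiver that outputs $W^{(f_j)}$. Applying this for $j=B,\dots,1$ shows that $W\in\mathcal W$ is determined by the answer and the $F-B$ messages outside the chain. Thus $|\mathcal W|\le q^{D(\sigma)+(F-B)L}$, and so $D(\sigma)\ge BL-\log_q(2\Phi)$. Now use \eqref{eq:good} and let $L\to\infty$.
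\end{proof}

\begin{proof}[\textbf{Converse of Theorem \ref{th:non}}]
We build a chain $X$ with at most one element in each class. Call Class $w$ \emph{live} if $X\cap(M_w\cup I^w)=\emptyset$. Initially $X$ is empty and all classes are live.

In each step, choose a live class $v$ and obtain $f_1,\dots,f_t\in M_v$ from Lemma~\ref{lem:ext}. Each $I^w$ contains at most $a$ of these indices. By averaging, some $f_j$ lies outside $I^w$ for at least a fraction $(t-a)/t=1/\lambda$ of the other live classes $w$. Append this $f_j$ to $X$. If $g$ and $g'$ are the numbers of live classes before and after the step, then $g'<g\le1+\lambda g'$.

Suppose that the process reaches zero live classes after $B$ steps. Then $\Gamma\le1+\lambda+\dots+\lambda^{B-1}$, so
\[
B\ge B_0:=\big\lceil\log_\lambda(1+(\lambda-1)\Gamma)\big\rceil .
\]
In the last step, append all $t$ indices instead of one. The resulting chain has length $B+u\ge B_0+u$, and Lemma~\ref{lem:chain} gives \eqref{eq:log}. The estimate for $C/C_{\rm lin}$ follows from \eqref{eq:log}, \eqref{eq:sub} and Theorem~\ref{th:lin}.
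\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{th:gap}}]
For $a=u$ we have $\lambda=u+1$, so \eqref{eq:log} gives the lower bound in \eqref{eq:gap}. Also, \eqref{eq:lin} gives $\Dl\ge\Gamma^{1/(u+1)}=2^{\ell/(u+1)}$. Substituting $u=\lceil c(\log_2\ell)^2\rceil$ gives the stated asymptotics.

For the last assertion, first let $1\le a\le u$. Since $\lambda\le t$ and $t\ge2$, we have $\Gamma\le\sum_{j=0}^{B_0-1}\lambda^j\le t^{B_0}$. Moreover $D^*\ge u+B_0\ge\max\{t,B_0+1\}$. Disjoint sets $B_i$ in \eqref{eq:sum} give
\[
\Dl\le t\Gamma\le t^{B_0+1}\le(D^*)^{D^*}.
\]
If $a=0$ or $a>u$, then $\Dl=D^*\ge1$ by Theorem~\ref{th:exact}, whose proof is completed next.
\end{proof}

\begin{proof}[\textbf{Converse of Theorem \ref{th:exact}}]
We treat the classes $v=1,\dots,\Gamma$ in order. Before step $v$, we have a chain $X$ in the classes preceding $v$. It has at most $t$ elements in each class and avoids $I^w$ for every $w\ge v$. Lemma~\ref{lem:ext} gives $t$ indices in Class $v$. Discard those that lie in $I^w$ for some $w>v$, and append the rest. At least $\max\{t-(\Gamma-v)a,0\}$ indices are appended, and the stated properties hold before the next step. The final chain has length at least $\Delta$, so $D^*\ge\Delta$ by Lemma~\ref{lem:chain}.
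\end{proof}

\begin{remark}[Small classes]\label{rem:small}
For fixed $1\le a\le u$, the conclusions $\Dl=\Theta(\Gamma^{1/(a+1)})$ and $\Omega(\log\Gamma)\le D^*\le\Gamma^{o(1)}$ need only $\nu_i\ge1$. The schemes are unchanged, since they use only $\mu_i\ge a+t$.

For the converses, replace Lemma~\ref{lem:ext} by the following observation. If $X$ has at most one element in each class, the function $\psi$ can still be defined. It takes at least $t$ values, because otherwise some $Y$ would avoid all its values. Each value extends the chain $X$ by one element, which gives $D^*\ge B_0$ as before.

In the linear converse, let $X$ contain one element of $T_i\setminus I^v$ for each $i<v$, and let $T_v$ consist of $r$ values of $\psi$. By \eqref{eq:ker}, each $f\in T_v$ has a matrix $P_f$ with $P_fG_f=\mathrm{Id}_L$ and $P_fG_g=0$ for $g\in X$. Step 3, with one tuple per class, gives $\Dl\ge\Gamma^{1/r}$.
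\end{remark}

\begin{remark}[Unequal classes]
Let Class $i$ have its own parameters $(a_i,u_i)$, known to the server, with $a_i+u_i\le k$ and $\mu_i\ge a_i+2u_i+1$. Let $\Gamma_j$ be the number of classes with $a_i=j\le u_i$. Then
\[
\Dl=\Theta\Big(1+\sum_j\Gamma_j^{1/(j+1)}\Big),
\]
with constants depending only on $k$. To see this, divide the classes into at most $(k+1)^2$ groups with equal parameters. For the upper bound, run one scheme per group, with a dummy demand in each group that does not contain $V$. For the lower bound, run the converse of Theorem~\ref{th:lin} with $v$ ranging over a single group that has $a_i\le u_i$, and note that $\Dl\ge1$ by Lemma~\ref{lem:chain}.
\end{remark}

\section{Conclusion}
We studied single-server PPIR with $a$ identified and $u$ unidentified side-information messages in each class, under the class-size condition \eqref{eq:size}. For fixed $a$ and $u$, the optimal download stays bounded as the number of classes grows exactly when $a>u$. For fixed $1\le a\le u$, packings give asymptotically optimal linear schemes, and nonlinear schemes improve on them by a factor $\Gamma^{1/(a+1)-o(1)}$. The following questions remain open.
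\begin{itemize}
\item For fixed $1\le a\le u$, where does $D^*$ lie between \eqref{eq:log} and \eqref{eq:sub}? This is tied to matching vector families \cite{Grolmusz,DGY}. Suppose that $\xi_i,\zeta_i\in\mathbb Z_6^d$, $i\in[\Gamma]$, satisfy $\langle\xi_v,\zeta_i\rangle=0$ exactly when $v=i$. Applying Lemma~\ref{lem:mix} to $1-\langle\xi_v,\zeta_i\rangle$ over $\F_2$ and $1-\langle\xi_v,\zeta_i\rangle^2$ over $\F_3$ gives $D^*\le d^2+d+2$ for $a=u=1$. Every converse for PPIR therefore bounds the size of such families.
\item What is the leading constant of $\Dl$ when \eqref{eq:size} fails?
\item How do the three regimes change for the collaborating users of \cite{RRR}, or with several servers?
\end{itemize}

\end{document}
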